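# Sharp Thresholds for Subset Random Sampling of Time-vertex Graph Signals with Unknown Spectral Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite time-vertex graph signal (FTVGS) with known spectral support can be recovered from $K$ samples on $K_G$ vertices and $K_T$ instants, where $K$ is its joint bandwidth and $K_G,K_T$ are its projection bandwidths. Subset random sampling was proposed for unknown supports, but the amount of sampling it needs has remained undetermined. This paper finds its exact threshold. On every graph, the threshold is given by one inequality for each subspace of the vertex domain. The inequalities are necessary for any sampling set, and random sampling succeeds as soon as they hold with a small margin. We then prove a spectrum-blind critical sampling theorem. On a generically weighted connected graph, with prime signal length exceeding the number of vertices, take any $2K_G$ vertices and any $2K_T$ instants. If $K\gg(K_G+K_T)\log K$, then $(2+o(1))K$ random entries of this submatrix identify all signals with these bandwidths. The three counts are optimal, and none depends on the graph size, the signal length or a coherence parameter.

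## I. Introduction

Data recorded over time by a network form a matrix whose rows are vertices and whose columns are instants. The joint time-vertex Fourier transform (JFT) often represents such an FTVGS with few coefficients [1]. Sampling it has three separate costs: the sensors deployed, the instants at which the network is read, and the total number of readings.

When the JFT support is known, one *critical sampling set* uses only $K_G$ vertices, $K_T$ instants and $K$ samples [2], [3]. That set is computed from the support, which is rarely available before the sensors are placed. Sheng, Shu, Feng and Hu therefore proposed subset random sampling [4]: select some rows and columns, and then observe random entries of the resulting submatrix. Their sufficient number of samples is $O(r^2N\log^2 n)$ for an incoherent rank-$r$ signal on $N$ vertices, where $n$ is the longer side of the submatrix. Their argument completes the submatrix, while the unselected rows and columns are only inpainted, with an error that does not vanish [5].

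Two questions remain. When does subset random sampling determine the *whole* signal? And how far is it from critical sampling? We answer both.

- **An exact threshold on every graph.** We attach a number $\theta$, the load, to a support and a sampling schedule. No sampling set with that schedule works if $\theta>1$. Random sampling works if $\theta<1$ and the record is long, simultaneously for all multiband supports (Theorem 1). For prime lengths there is an exact threshold for arbitrarily scattered supports as well (Theorem 2).
- **Critical sampling without the support.** On generically weighted graphs, ignorance of the support costs a factor of two in each of the three resources, and asymptotically nothing more. For almost every signal even this factor disappears (Theorem 3).

The threshold also characterizes stable sampling of infinite-length signals (Theorem 4). All four theorems rest on one leave-one-out lemma.

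## II. Related Works

For known supports, separate sampling [6] uses $K_GK_T$ samples and joint sampling [2], [3] uses $K$. Following Landau [7] and Venkataramani and Bresler [8], the work [3] also bounds the number of samples needed on each subset of vertices. Such bounds do not record which sensors are read *together*, and Section V shows that they do not give the threshold for subset random sampling.

For unknown supports, the factor two is classical in a single domain [9], [10]. On graphs it follows when the eigenvector matrix has no vanishing minors [11], and Emmrich derived that property from the Galois group of the spectrum [12]. Applying it in each domain separately uses $4K_GK_T$ samples, by the spark formula for Kronecker products [13]. This can be of order $K^2$. Compressed sensing with random entries [14] gives efficient and robust recovery, at the cost of coherence and logarithmic factors, and its samples may fall on any row and column.

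Several ideas from other areas are close to ours. Pfister, Sprumont and Zémor [15] proved that tensor products of capacity-achieving codes achieve erasure capacity. In our setting this concerns one fixed rectangular support and bases that behave like optimal codes. Inequalities over subspaces govern the Brascamp–Lieb inequality [16] and the local properties of Reed–Solomon codes with random evaluation points [17]. Leave-one-out quantities and nested codes are central to capacity proofs for Reed–Muller codes [18], [19]. Our reduction modulo a prime follows the proofs of Chebotarëv's theorem [20], [21]. To our knowledge, Lemma 2 and the sampling theorems below are new.

## III. Model

Let $\mathcal G$ be an undirected weighted graph with vertex set $\mathcal V$, $|\mathcal V|=N$, Laplacian $\mathbf L$ and Laplacian eigenbasis $\psi_1,\dots,\psi_N$. Put $\zeta=e^{2\pi i/T}$. An FTVGS $\mathbf X\in\mathbb C^{N\times T}$ has the expansion
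$$\mathbf X(:,t)=\sum_{k=1}^N\sum_{l\in\mathbb Z_T}\mathbf F(k,l)\,\psi_k\,\zeta^{lt},\qquad t\in\mathbb Z_T .$$
Let $\mathrm{BL}(\Omega)$ be the space of signals whose spectrum $\mathbf F$ is supported in $\Omega$. A *band* is a set $\{k\}\times A$ with $A$ a cyclic interval, and a *$Q$-band support* is a union of at most $Q$ bands, $Q\ge1$. Let $\Sigma(K,K_G,K_T)$ be the class of signals whose spectrum has at most $K$ nonzero entries, lying in at most $K_G$ rows and $K_T$ columns. We take $\max\{K_G,K_T\}\le K\le K_GK_T$ when discussing optimality.

A spectral prior is needed for exact recovery. The matrices $\mathbf 1\mathbf 1^T$ and $(\mathbf 1+0.01\,\mathbf e_v)\mathbf 1^T$ both have rank one and are smooth and incoherent, yet they have the same samples whenever row $v$ is unselected. Thus the assumptions of [4] alone cannot determine an unselected row.

A set $\mathcal S\subseteq\mathcal V\times\mathbb Z_T$ *determines* $\mathrm{BL}(\Omega)$ if no nonzero signal in that space vanishes on $\mathcal S$. It *identifies* a class of signals if distinct members have distinct samples. Taking differences gives
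$$\mathcal S\text{ identifies }\bigcup_{\Omega\in\mathcal O}\mathrm{BL}(\Omega)\iff \mathcal S\text{ determines }\mathrm{BL}(\Omega\cup\Omega')\text{ for all }\Omega,\Omega'\in\mathcal O. \tag{1}$$

Let $R_t=\{v:(v,t)\in\mathcal S\}$ be the vertices read at time $t$. A *schedule* $\nu$ is a probability distribution on subsets of $\mathcal V$. The schedule $\nu_{\mathcal S}$ of a set $\mathcal S$ is the empirical distribution of its sets $R_t$.

Put $V_l=\operatorname{span}\{\psi_k:(k,l)\in\Omega\}$. For a subspace $Z\subseteq\mathbb C^N$, let $Z|_R$ be its restriction to the vertices in $R$, and define
$$b_\Omega(Z)=\sum_{l\in\mathbb Z_T}\dim(Z\cap V_l),\qquad c_\nu(Z)=\mathbb E_{R\sim\nu}\dim Z|_R .$$
The first number is the dimension of the space of signals in $\mathrm{BL}(\Omega)$ with all columns in $Z$. The second is the mean number of independent readings of $Z$ per instant. The *load* is
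$$\theta(\Omega,\nu)=\max_Z\frac{b_\Omega(Z)}{T\,c_\nu(Z)}, \tag{2}$$
where $0/0=0$ and $b/0=\infty$ for $b>0$.

Only Theorem 3 places a condition on the graph.

**Assumption 1.** *The graph is connected, its edge weights are algebraically independent over $\mathbb Q$, and $T>N$ is prime.*

Almost every weighting of a connected graph qualifies. So do the Gaussian weights $\exp(-\|x_u-x_v\|^2)$ for almost all sensor positions. Indeed, distinct monomials in these weights are exponentials of distinct quadratic forms, and hence are linearly independent analytic functions of the positions.

## IV. Method

We analyze two forms of the scheme.

> **Procedure 1: Subset random sampling**
>
> 1. Select a nonempty set of vertices $\mathcal I$, at random or by any other rule.
> 2. Do one of the following.
>    - **(a) Fixed size.** Select a set of instants $\mathcal J$, and let $\mathcal S$ be a uniformly random $s$-element subset of $\mathcal I\times\mathcal J$.
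>    - **(b) Scheduled.** Draw the sets $R_t\subseteq\mathcal I$, $t\in\mathbb Z_T$, independently from a schedule $\nu$.
> 3. Output $\mathcal S$ and the entries of $\mathbf X$ on $\mathcal S$.

Form (a) is the scheme of [4], with repeated entries counted once. Its Bernoulli version retains each instant with probability $\alpha$ and then each entry with probability $\rho$. This is a case of form (b).

All probabilities are conditional on $\mathcal I$, and in form (a) also on $\mathcal J$. In form (b) we discard vertices that are never read, and let $q>0$ be the least probability with which a vertex of $\mathcal I$ is read.

The first lemma gives limits that bind every sampling set, random or designed. Its proof is in Appendix A.

**Lemma 1.** *(i) If $\mathcal S$ determines $\mathrm{BL}(\Omega)$, then $\theta(\Omega,\nu_{\mathcal S})\le1$.*

*(ii) Let $2K_G\le N$ and $2K_T\le T$. A set that identifies $\Sigma(K,K_G,K_T)$ uses at least $2K_G$ vertices, $2K_T$ instants and $2K$ samples.*

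The next lemma turns dimension counts into exact recovery. For a space $M$ of vector-valued functions, write $M(t)=\{x(t):x\in M\}$, and write $M[Z]$ for the subspace of functions with all values in $Z$. The proof is in Appendix B.

**Lemma 2.** *Let $W$ be a finite-dimensional space over a field $\mathbb F$, let $\mathcal J$ be a nonempty finite set, and let $z:\mathcal J\to\mathbb F$ be injective. Let $C^0\subseteq\dots\subseteq C^\Delta$ be linear spaces of functions $\mathcal J\to W$ with $zC^h\subseteq C^{h+1}$ for $h<\Delta$. Let $P_t$, $t\in\mathcal J$, be independent random linear maps on $W$, each with finitely many possible values, and let $\gamma>1$.*

*(i) Suppose that*
$$\sum_{t\in\mathcal J}\mathbb E\dim P_tM(t)\ \ge\ \gamma\dim M\quad\text{for every subspace }M\subseteq C^\Delta. \tag{3}$$
*Then the probability that some nonzero $x\in C^0$ satisfies $P_tx(t)=0$ for all $t$ is at most $\gamma^{-\Delta}\dim C^\Delta$.*

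*(ii) Suppose that $\mathcal J=\mathbb Z_T$, the $P_t$ are identically distributed, and $C^\Delta$ is invariant under cyclic shifts. Then (3) holds if $T\,\mathbb E\dim P_0Z\ge\gamma\dim C^\Delta[Z]$ for every subspace $Z\subseteq W$.*

Taking $z(t)=\zeta^t$, which shifts the spectrum by one bin, gives the threshold. The proof is in Appendix C.

**Theorem 1.** *Let the graph and $T$ be arbitrary, let $0<\epsilon<1$, and draw $\mathcal S$ by Procedure 1(b).*

*(i) If $\theta(\Omega,\nu)\ge1+\epsilon$, then $\mathcal S$ determines $\mathrm{BL}(\Omega)$ with probability at most $e^{-\epsilon^2qT/3}$.*

*(ii) If $\Omega$ is a $Q$-band support and $\theta(\Omega,\nu)\le1-\epsilon$, then $\mathcal S$ determines $\mathrm{BL}(\Omega)$ except with probability at most $2NT\,e^{-\epsilon^2qT/(4Q)}$.*

*(iii) Except with probability at most $2NT(NT^2+1)^Qe^{-\epsilon^2qT/(4Q)}$, the conclusion of (ii) holds for all such $\Omega$ at once.*

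By (1), a multiband class with unknown band positions therefore has its sharp threshold at
$$\max_{\Omega,\Omega'\in\mathcal O}\theta(\Omega\cup\Omega',\nu)=1,$$
with a window of width $O\big(Q\sqrt{\log(NT)/(qT)}\big)$. By Lemma 1, a set designed with the same schedule cannot pass this threshold.

For prime lengths no band structure is needed. If row $k$ of $\Omega$ has $d_k$ elements, define the *packed support* $\Omega^\flat=\{(k,l):0\le l<d_k\}$. The next theorem is proved in Appendix D.

**Theorem 2.** *For every graph and eigenbasis there is a $T_0$ with the following property. Let $T\ge T_0$ be prime, let $0<\epsilon<1$, and draw $\mathcal S$ by Procedure 1(b). Except with probability at most $2NT(T+1)^Ne^{-\epsilon^2qT/4}$, the set $\mathcal S$ determines $\mathrm{BL}(\Omega)$ for every support $\Omega$ with $\theta(\Omega^\flat,\nu)\le1-\epsilon$.*

This is sharp for any prior that specifies only the number of coefficients at each graph frequency, because $\Omega^\flat$ is itself one of the allowed supports.

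We now give our main result on the three resources. It allows $K_G$ and $K_T$ to be of comparable size, and it is proved in Appendix E.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and $0<\epsilon,\delta<1$. In Procedure 1(a), let $\mathcal I,\mathcal J$ be any sets with $m=|\mathcal I|\ge K_G$ and $n=|\mathcal J|\ge K_T$, and let*
$$s\ \ge\ \min\Big\{mn,\ (1+\epsilon)K+C\epsilon^{-2}(m+n)\log\frac{2mn}{\delta}\Big\}. \tag{4}$$
*Then, with probability at least $1-\delta$, no nonzero signal in $\Sigma(K,K_G,K_T)$ vanishes on $\mathcal S$.*

*Put $E=\epsilon^{-2}(K_G+K_T)\log(2K/\delta)$. Each of the following then holds with probability at least $1-\delta$, provided the stated vertices and instants exist.*

*(i) Any $2K_G$ vertices, any $2K_T$ instants and $(2+\epsilon)K+O(E)$ samples identify the whole class $\Sigma(K,K_G,K_T)$.*

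*(ii) Take any $K_G+1$ vertices, any $K_T+1$ instants and $(1+\epsilon)K+O(E)$ samples. Then for every support $\Omega$ allowed in this class, almost every $\mathbf X\in\mathrm{BL}(\Omega)$ is the unique signal with the sparsest spectrum among all signals that have its samples.*

Sample counts are capped at the size of the submatrix. When $K\gg(K_G+K_T)\log K$, part (i) meets all three bounds of Lemma 1(ii), the first two exactly. Some such condition is unavoidable for this scheme. Every selected row must be hit, so for $K_G=K_T$ it needs order $K_G\log K_G$ samples whatever $K$ is. Table I compares the results.

**Table I. Resources for exact recovery of $\Sigma(K,K_G,K_T)$.** The last two rows assume Assumption 1 and $K\gg(K_G+K_T)\log K$.

| Scheme | Support | Vertices | Instants | Samples |
|---|---|---|---|---|
| Critical sampling [2] | known | $K_G$ | $K_T$ | $K$ |
| Separate sampling, no vanishing minors [11], [13] | unknown | $2K_G$ | $2K_T$ | $4K_GK_T$ |
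| Lower bound, all signals | unknown | $2K_G$ | $2K_T$ | $2K$ |
| **Theorem 3, all signals** | unknown | $2K_G$ | $2K_T$ | $(2+o(1))K$ |
| **Theorem 3, almost all signals** | unknown | $K_G+1$ | $K_T+1$ | $(1+o(1))K$ |

Finally, consider square-summable signals on $\mathcal V\times\mathbb Z$. These also describe bandlimited continuous-time signals on a Nyquist grid. Frequencies $f$ now lie in $\mathbb R/\mathbb Z$, and a band is $\{k\}$ times an arc. Put
$$b_\Omega(Z)=\int_0^1\dim(Z\cap V_f)\,df,\qquad \theta(\Omega,\nu)=\max_Z \frac{b_\Omega(Z)}{c_\nu(Z)}.$$
A set $\mathcal S$ has schedule $\nu$ if the empirical distribution of $R_t$, $|t|\le n$, tends to $\nu$. It is *stable* for $\Omega$ if, for some $c>0$, $\sum_{(v,t)\in\mathcal S}|\mathbf X(v,t)|^2\ge c\|\mathbf X\|^2$ on $\mathrm{BL}(\Omega)$. The following is proved in Appendix F.

**Theorem 4.** *Let the graph be arbitrary.*

*(i) If a set with schedule $\nu$ is stable for a $Q$-band support $\Omega$, then $\theta(\Omega,\nu)\le1$.*

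*(ii) Given $\nu$, $Q$ and $0<\epsilon<1$, there is a periodic set that is stable, with one constant $c$, for all $Q$-band supports with $\theta(\Omega,\nu)\le1-\epsilon$. It uses only vertex sets that $\nu$ uses, and its schedule is within $\epsilon$ of $\nu$ in total variation.*

## V. Examples

**Counting samples does not give the threshold.** On the three-vertex path, $\psi_1=(1,1,1)^T$ and $\psi_2=(1,0,-1)^T$ are eigenvectors. Let them occupy two disjoint temporal bands of $\beta T$ bins each, and sample with $\alpha=\rho=1/2$.

Only three subspaces matter in (2): $\operatorname{span}\psi_1$, $\operatorname{span}\psi_2$ and their sum. Their values of $c_\nu$ are $7/16$, $3/8$ and $11/16$. Hence $\theta=32\beta/11$, and the threshold is $\beta=11/32\approx0.344$.

At $\beta=0.36$, every subset of vertices has more samples than the dimension of the space of signals supported on it. Nevertheless no set with this schedule determines the space. The reason is that reading all three vertices at once yields only two independent numbers.

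**Scattered supports need a condition on $T$.** Take one vertex and $T=4D$, and read each instant with probability $1/2$. The $D$-periodic signals have $D$ coefficients, so the packed load is $1/2$. They are determined only if every residue class modulo $D$ is hit, which has probability $(15/16)^D$. Thus Theorem 2 does not extend to all lengths, although Theorem 1 does.

## VI. Conclusions

We determined when subset random sampling recovers a whole time-vertex signal of unknown spectral support. On every graph the threshold is a load equal to one, and no designed set with the same schedule does better. Under Assumption 1 the scheme is asymptotically critical in vertices, instants and samples at once.

The results concern identifiability and qualitative stability. The decoder they provide searches over supports, which takes exponential time in general, and we have not bounded the stability constants. Efficient and noise-robust reconstruction at these thresholds remains open.

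## Appendix A: Proof of Lemma 1

(i) The space $\mathrm{BL}(\Omega)[Z]$ has dimension $b_\Omega(Z)$. Sampling maps it injectively into $\bigoplus_tZ|_{R_t}$, which has dimension $Tc_{\nu_{\mathcal S}}(Z)$.

(ii) Apply (1) to three pairs of disjoint supports. If their union consists of $2K_G$ entries in one column, then every signal is a graph signal times a fixed time sequence. All samples on one vertex are then proportional, so $2K_G$ vertices are needed. A union of $2K_T$ entries in one row likewise needs $2K_T$ instants. Two disjoint supports of size $K$ need $2K$ samples. ∎

## Appendix B: Proof of Lemma 2

(i) For $0\le h\le\Delta$ and $t\in\mathcal J$, define
$$H_t^h=\{x\in C^h:P_ux(u)=0\text{ for all }u\ne t\},\qquad Z_t^h=H_t^h(t),\qquad M^h=\sum_tH_t^h .$$
The space $Z_t^h$ is independent of $P_t$.

Let $H^h$ be the kernel on $C^h$ of the sampling map $x\mapsto(P_tx(t))_t$. It is contained in $M^h$. The sampling map sends $H_t^h$ onto the copy of $P_tZ_t^h$ in coordinate $t$. Therefore
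$$\dim M^h=\dim H^h+\sum_t\dim P_tZ_t^h. \tag{5}$$

We claim that
$$M^h(u)\subseteq Z_u^{h+1}\qquad\text{for all }u\in\mathcal J\text{ and }h<\Delta. \tag{6}$$
Let $x\in H_t^h$. If $u=t$, then $x\in H_u^{h+1}$. If $u\ne t$, put
$$y=\frac{z-z(t)}{z(u)-z(t)}\,x\in C^{h+1}.$$
This function vanishes at $t$, so all its samples are zero and $y\in H_u^{h+1}$. Also $y(u)=x(u)$. In both cases $x(u)\in Z_u^{h+1}$, which proves (6).

For a fixed subspace $Z$, write $c_t(Z)=\mathbb E\dim P_tZ$. For every outcome, (3) and (6) give
$$\gamma\dim M^h\le\sum_tc_t\big(M^h(t)\big)\le\sum_tc_t\big(Z_t^{h+1}\big).$$
By independence, $\mathbb E\,c_t(Z_t^{h+1})=\mathbb E\dim P_tZ_t^{h+1}$. Taking expectations and using (5), we get
$$\gamma\,\mathbb E\dim M^h\le\mathbb E\dim M^{h+1}.$$
Hence $\Pr(H^0\ne0)\le\mathbb E\dim M^0\le\gamma^{-\Delta}\dim C^\Delta$.

(ii) We use the standard argument of the largest minimizer. For subspaces $M\subseteq C^\Delta$, put
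$$\Phi(M)=\sum_t\mathbb E\dim P_tM(t)-\gamma\dim M.$$
This function takes finitely many values. Linear maps preserve sums of subspaces and send intersections into intersections, so
$$\Phi(M+M')+\Phi(M\cap M')\le\Phi(M)+\Phi(M').$$
The sum of two minimizers is therefore a minimizer, and there is a unique largest minimizer $M_*$.

Since $\Phi$ is invariant under shifts, so is $M_*$. Thus $M_*(t)$ is the same space $Z$ for all $t$, and $M_*\subseteq C^\Delta[Z]$. It follows that
$$\Phi(M_*)\ge T\,\mathbb E\dim P_0Z-\gamma\dim C^\Delta[Z]\ge0.$$
This proves (3). ∎

## Appendix C: Proof of Theorem 1

Given $Z$, choose $\dim Z|_{\mathcal I}$ vertices of $\mathcal I$ whose coordinates are linearly independent on $Z$. Each is read with probability at least $q$, so
$$c_\nu(Z)\ge q\dim Z|_{\mathcal I}. \tag{7}$$

(i) Choose $Z$ attaining the load. If $c_\nu(Z)=0$, recovery fails almost surely by Lemma 1. Otherwise the variables $\dim Z|_{R_t}/\dim Z|_{\mathcal I}$ are independent and lie in $[0,1]$. By (7) their sum has mean at least $qT$. By Lemma 1, success requires the sum to be at least $1+\epsilon$ times its mean. The Chernoff bound gives the claim.

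(ii) Apply (2) to the space of vectors vanishing on $\mathcal I$. Since the load is finite, restriction to $\mathcal I$ is injective on every $V_l$. Put $U_l=V_l|_{\mathcal I}$ and
$$C^h=\bigoplus_{l\in\mathbb Z_T}(U_l+U_{l-1}+\dots+U_{l-h})\,\zeta^{lt},\qquad \Delta=\Big\lfloor\frac{\epsilon qT}{2Q}\Big\rfloor .$$
Restriction identifies $\mathrm{BL}(\Omega)$ with $C^0$. The spaces $C^h$ are nested and shift invariant, and $\zeta^tC^h\subseteq C^{h+1}$.

We have $U_{l-1}\subseteq U_l$ unless a band ends at $l-1$. Hence $U_l+\dots+U_{l-\Delta}=U_l$ for all but at most $Q\Delta$ values of $l$. Let $Z\subseteq\mathbb C^{\mathcal I}$ have preimage $\tilde Z\subseteq\mathbb C^N$. Then $\dim(Z\cap U_l)=\dim(\tilde Z\cap V_l)$, and (7) gives
$$\dim C^\Delta[Z]\le b_\Omega(\tilde Z)+Q\Delta\dim Z\le(1-\epsilon/2)\,Tc_\nu(\tilde Z). \tag{8}$$
Apply Lemma 2 with $P_t$ the restriction to $R_t$ and $\gamma=(1-\epsilon/2)^{-1}$. The failure probability is at most
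$$NT(1-\epsilon/2)^\Delta\le2NTe^{-\epsilon^2qT/(4Q)}.$$

(iii) There are at most $NT^2$ bands, and so at most $(NT^2+1)^Q$ supports to consider. Take a union bound. ∎

## Appendix D: Proof of Theorem 2

The following lemma removes the temporal frequencies from the problem. It adapts the reduction behind Chebotarëv's theorem [20], [21]. We use the standard fact that a ring homomorphism into an algebraically closed field extends to every integral extension [22].

**Lemma 3.** *Let $T$ be prime, and let $A\subseteq\mathbb C$ be a ring containing $\zeta$ and the entries of the $\psi_k$. Let $a\mapsto\bar a$ be a homomorphism from $A$ to a field $\mathbb F$ of characteristic $T$, and let $0\le d_k\le T$. Suppose that no nonzero tuple of polynomials $p_k$ over $\mathbb F$, with $\deg p_k<d_k$, satisfies*
$$\sum_k\bar\psi_k(v)\,p_k(t)=0\qquad\text{for all }(v,t)\in\mathcal S .$$
*Then $\mathcal S$ determines $\mathrm{BL}(\Omega)$ for every $\Omega$ having at most $d_k$ elements in row $k$ for each $k$.*

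*Proof.* We may assume that row $k$ has exactly $d_k$ frequencies $l_0,\dots,l_{d_k-1}$. For $0\le t<T$, let $g_{k,u}(t)$ be the divided difference of $x\mapsto x^t$ at the nodes $\zeta^{l_0},\dots,\zeta^{l_u}$. The functions $g_{k,u}$, $u<d_k$, span the same space as the exponentials $\zeta^{l_ut}$, $u<d_k$.

The value $g_{k,u}(t)$ is the complete homogeneous symmetric polynomial of degree $t-u$ in the nodes, and it is zero for $t<u$. So it lies in $A$. Since $(\bar\zeta-1)^T=0$, we have $\bar\zeta=1$, and hence $\bar g_{k,u}(t)=\binom tu$. These binomial polynomials, for $u<d_k$, form a basis of the polynomials over $\mathbb F$ of degree less than $d_k$.

By hypothesis, the matrix with entries $\psi_k(v)g_{k,u}(t)$, with rows $(v,t)\in\mathcal S$ and columns $(k,u)$, has full column rank after reduction. One of its maximal minors is therefore nonzero in $\mathbb C$. ∎

We next choose a reduction that preserves all loads. The numbers $b_\Omega(Z)$ and $c_\nu(Z)$ depend on $Z$ only through the array of dimensions
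$$\dim\big(Z\cap\operatorname{span}\{\psi_k:k\in B\}\big),\qquad \dim Z|_R,$$
where $B$ and $R$ range over all subsets. There are finitely many possible arrays. That a given array occurs for some $Z$ is a first-order statement about the entries of the $\psi_k$.

By quantifier elimination [23], each such statement is equivalent to a Boolean combination of polynomial equations with integer coefficients, and the same combination works in every algebraically closed field. Let $A_0$ be the ring generated by the entries of the $\psi_k$, the inverse of their determinant, and the inverses of the nonzero values of these finitely many polynomials.

A finitely generated subring of $\mathbb C$ has a homomorphism to $\overline{\mathbb Q}$, by the Nullstellensatz. It therefore has one to $\mathbb F=\overline{\mathbb F}_T$ for every sufficiently large prime $T$. This defines $T_0$. Extend the homomorphism to $A=A_0[\zeta]$. The $\bar\psi_k$ form a basis, and the same arrays occur over $\mathbb F$ as over $\mathbb C$. So all loads are unchanged.

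Fix row counts $d$ whose packed support has load at most $1-\epsilon$. As in Appendix C, restriction to $\mathcal I$ is injective on $\operatorname{span}\{\bar\psi_k:d_k>0\}$. For $l\ge0$ put $U_l=\operatorname{span}\{\bar\psi_k:d_k>l\}|_{\mathcal I}$, and for $l<0$ put $U_l=U_0$. Define spaces of functions on $\mathbb Z_T=\mathbb F_T$ by
$$C^h=\bigoplus_{l=0}^{T-1}U_{l-h}\,t^l,\qquad\Delta=\lfloor\epsilon qT/2\rfloor .$$
The $U_l$ decrease, so these spaces are nested and shift invariant. Since $t^T=t$, we also have $tC^h\subseteq C^{h+1}$.

The sequence $(U_{l-\Delta})_l$ is obtained from $(U_l)_l$ by prepending $\Delta$ copies of $U_0$ and truncating. Thus (8) holds for the packed support with $Q=1$. Lemma 2, with $z(t)=t$, shows that sampling is injective on $C^0$ except with probability $2NTe^{-\epsilon^2qT/4}$. Lemma 3 then covers every support with row counts $d$. A union bound over the $(T+1)^N$ choices of $d$ completes the proof. ∎

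## Appendix E: Proof of Theorem 3

Lemma 3 removes the unknown temporal frequencies. The next lemma removes the unknown graph frequencies. Its passage from a Galois group to nonvanishing minors follows Emmrich [12].

**Lemma 4.** *Under Assumption 1, we can take $\psi_1=\mathbf 1$, scale the other eigenvectors, and choose a homomorphism as in Lemma 3, so that:*

*(i) any $a$ of the vectors $\bar\psi_k$ are linearly independent on any $a$ vertices;*

*(ii) every permutation of $\bar\psi_2,\dots,\bar\psi_N$ is induced by an automorphism of $\mathbb F$.*

*Proof.* First consider a tree on $N<T$ vertices with indeterminate weights $y_e$ over $\mathbb F_T$. Put $f(x)=\det(x\mathbf I-\mathbf L)/x$. By the matrix-tree theorem, $f(0)=\pm N\prod_ey_e\ne0$. We prove by induction that $f$ is separable with Galois group $S_{N-1}$, and that the eigenvectors satisfy (i). The case $N=1$ is trivial.

Remove a leaf attached to a vertex $u$ by an edge of weight $y$. Let $\mathbf L_0$ and $f_0$ belong to the smaller tree, and let $g$ be the $(u,u)$ cofactor of $x\mathbf I-\mathbf L_0$. The determinant formula for a rank-one update gives
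$$f=xf_0-y\,(g+f_0).$$
At a simple eigenvalue $\lambda$ of the symmetric matrix $\mathbf L_0$, with eigenvector $\psi$, the adjugate of $\lambda\mathbf I-\mathbf L_0$ is a nonzero multiple of $\psi\psi^T$. By induction $\psi(u)\ne0$, so $g(\lambda)\neq0$ at every root of $f_0$. Together with $f(0)\ne0$, this shows that $xf_0$ and $g+f_0$ are coprime. Since $f$ is linear in $y$ and monic in $x$, Gauss's lemma shows that it is irreducible.

Setting $y=0$ gives the separable polynomial $xf_0$. Hence $f$ is separable. The Galois group of a separable specialization embeds in the original group as a permutation group [22]. So the group of $f$ contains a copy of $S_{N-2}$ fixing one root. Being transitive, it equals $S_{N-1}$.

The nonconstant eigenvectors span $\mathbf 1^\perp$, which restricts onto $\mathbb F^R$ for every proper subset $R$ of the vertices. If $|R|=a<N$, some $a$ nonconstant eigenvectors are therefore independent on $R$. By exchange, so is $\mathbf 1$ together with some $a-1$ of them. The Galois group carries these two choices to all choices. The case $a=N$ is immediate, and the induction is complete.

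Now return to $\mathcal G$, with weights $w_e$, and fix a spanning tree. Let $\mathbb F$ be the algebraic closure of $\mathbb F_T(y_e)$. By algebraic independence, there is a homomorphism $\mathbb Z[w_e]\to\mathbb F$ sending the tree weights to the $y_e$ and all other weights to zero. Extend it to the integral extension $A=\mathbb Z[w_e,\lambda_2,\dots,\lambda_N,\zeta]$, where the $\lambda_k$ are the nonzero eigenvalues of $\mathbf L$.

The $\bar\lambda_k$ are the distinct roots of $f$. For $k\ge2$, take $\psi_k$ to be the first column of the adjugate of $\lambda_k\mathbf I-\mathbf L$. Its reduction is a nonzero eigenvector of the tree, by the adjugate formula above. So $\psi_k\neq0$, and both claims follow from the result for trees. ∎

If $s=mn$, the kernel statement of Theorem 3 follows from Lemma 3 and Lemma 4(i): at each instant of $\mathcal J$ all the $p_k$ vanish, and their degrees are less than $n$. So assume $s<mn$, and put $\eta=\epsilon/10$.

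**Step 1: reduction to few profiles.** Consider a support allowed in $\Sigma(K,K_G,K_T)$. Its row counts are at most $n$, and at most $m$ of them are nonzero. If the count of $\psi_1$ is nonzero, raise it to $n$. This adds at most $n$ to the total.

Automorphisms of $\mathbb F$ fix every instant $t\in\mathbb F_T$. By Lemma 4(ii), the hypothesis of Lemma 3 is therefore unaffected by permuting $d_2,\dots,d_N$. So we may sort the counts.

Let $e_1,\dots,e_m$ be the first $m$ vectors of one of the two lists
$$(\bar\psi_1,\bar\psi_2,\dots,\bar\psi_N),\qquad(\bar\psi_2,\dots,\bar\psi_N,\bar\psi_1).$$
It suffices to prove, for both lists, that sampling is injective on
$$C_d=\Big\{\sum_{k=1}^me_kp_k(t):\deg p_k<d_k\Big\}$$
for every profile $n\ge d_1\ge\dots\ge d_m\ge0$ with $\sum_kd_k\le K+n$.

View such a profile as a Young diagram in an $m\times n$ box. Round the coordinates of each corner up to the next number of the form $\lfloor(1+\eta)^i\rfloor$, capping them at $m$ and $n$ respectively. The new diagram contains the old one and lies in its dilation by $1+\eta$. It is determined by the two sets of coordinates of its corners.

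Thus it suffices to treat a family $\mathcal N$ of profiles with
$$\sum_kd_k\le(1+\eta)^2(K+n),\qquad\log|\mathcal N|=O\big(\eta^{-1}\log(2mn)\big).$$
Choose an integer $\Delta=O(\eta^{-2}\log(2mn/\delta))$ such that
$$2|\mathcal N|\,mn\,(1+\eta)^{-\Delta}\le\delta/2. \tag{9}$$

**Step 2: balancing the columns.** Put
$$D=(1+\eta)^3(K+n)+(2\Delta+1)m,\qquad r=\lceil D/n\rceil .$$
For $C$ large enough, (4) gives $(1-\eta)s\ge rn$ and $s\ge2n\eta^{-2}\log(2n/\delta)$. In particular $r\le m$.

The number of samples in a column is hypergeometric with mean $s/n$. By the Chernoff bound, which also holds without replacement [24], all columns have at least $r$ samples except with probability $ne^{-\eta^2s/(2n)}\le\delta/2$.

Given the column counts, the sample sets of the columns are independent and uniform. Thin each of them at random to size $r$. We may therefore assume that the $R_t$, $t\in\mathcal J$, are independent uniform $r$-element subsets of $\mathcal I$.

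**Step 3: one profile.** Fix one of the lists and $d\in\mathcal N$. Put
$$d_k^+=\min\{n,\lceil(1+\eta)(d_k+\Delta)\rceil\}.$$
This sequence is nonincreasing and has sum at most $D\le rn$. Let $a$ be the number of indices with $d_k^+=n$, so that $a\le r$.

Write $F_i=\operatorname{span}\{e_1,\dots,e_i\}$ and $W=\operatorname{span}\{e_{a+1},\dots,e_m\}$. Let $P_t:W\to\mathbb F^{R_t}/(F_a|_{R_t})$ be restriction followed by the quotient map. Define spaces of functions on $\mathcal J$ by
$$C^h=\Big\{\sum_{k>a}e_kp_k(t):\deg p_k<d_k+h\Big\},\qquad0\le h\le\Delta .$$
All these degrees are less than $n$, so the values on $\mathcal J$ determine the polynomials.

Suppose that $x\in C_d$ vanishes on the samples. Its $W$-component $x'\in C^0$ satisfies $P_tx'(t)=0$ for all $t$. If $x'=0$, then each $x(t)$ lies in $F_a$ and vanishes on $r\ge a$ vertices, so $x=0$ by Lemma 4(i). It thus suffices to verify (3) with $\gamma=1+\eta$ and $z(t)=t$.

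Let $M\subseteq C^\Delta$ be a subspace. For $k>a$, consider the elements of $M$ with $p_{k+1}=\dots=p_m=0$, and let $L_k$ be the space of their polynomials $p_k$. Then $\dim M=\sum_{k>a}\dim L_k$. Let $J_k$ be the set of instants at which some member of $L_k$ is nonzero. Counting zeros gives
$$\dim L_k\le\max\{0,\ d_k+\Delta-(n-|J_k|)\}\le\frac{(d_k+\Delta)|J_k|}{n}\le\frac{d_k^+|J_k|}{(1+\eta)n}. \tag{10}$$

Fix $t\in\mathcal J$ and put $Z=F_a+M(t)$. Let $\varphi(i)$ be the mean of $\dim Z|_R$ over the $i$-element subsets $R$ of $\mathcal I$. Its increments are the probabilities that successive vertices of a random ordering raise the rank. By submodularity and symmetry they are nonincreasing. So $\varphi$, interpolated linearly, is concave and nondecreasing.

If $t\in J_k$, then $M(t)$ contains a vector whose last nonzero coefficient is that of $e_k$. Restriction to any $i$ vertices is injective on $F_i$, by Lemma 4(i). Hence, for $i\ge a$,
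$$\varphi(i)\ge\dim(Z\cap F_i)\ge a+\#\{k:a<k\le i,\ t\in J_k\}.$$
For $1\le u\le n$, let $i(u)=\#\{k:d_k^+\ge u\}$. These numbers are at least $a$ and have mean at most $r$. By Jensen's inequality,
$$\sum_{k>a:\ t\in J_k}d_k^+\le\sum_{u=1}^n\big(\varphi(i(u))-a\big)\le n\big(\varphi(r)-a\big)=n\,\mathbb E\dim P_tM(t).$$
Summing over $t$ and using (10) gives (3).

By Lemma 2, this list and profile fail with probability at most $mn(1+\eta)^{-\Delta}$. Together with (9) and Step 2, this proves the kernel statement.

**Step 4: the two consequences.** Differences of signals in the class lie in $\Sigma(2K,2K_G,2K_T)$. Applying the kernel statement with these parameters and $\epsilon/2$ gives (i).

For (ii), apply it to $\Sigma(K+1,K_G+1,K_T+1)$. Then $\mathcal S$ determines $\mathrm{BL}(\Omega\cup\{\omega\})$ for every allowed $\Omega$ and every spectral index $\omega$. Let $Y_\Omega$ denote the space of sample vectors of $\mathrm{BL}(\Omega)$.

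Suppose that $\Omega'\ne\Omega$, $|\Omega'|\le|\Omega|$ and $Y_\Omega\subseteq Y_{\Omega'}$. Since $\dim Y_\Omega=|\Omega|$, the two spaces are equal and $|\Omega'|=|\Omega|$. Any $\omega\in\Omega'\setminus\Omega$ then gives $Y_{\Omega\cup\{\omega\}}=Y_\Omega$, a contradiction.

Thus the signals in $\mathrm{BL}(\Omega)$ whose samples lie in $Y_{\Omega'}$ form a proper subspace. There are finitely many $\Omega'$, which proves (ii). ∎

## Appendix F: Proof of Theorem 4

(i) This is a windowing argument in the manner of Landau [7]. Fix $Z$ and $0<\eta<1/2$, and let $T=2n+1$. Let $\mathcal Y$ be the space of periodic signals $\sum_ly_l\zeta^{lt}$ with $y_l\in Z\cap V_{l/T}$, where $y_l=0$ whenever $l/T$ is within $\eta$ of a band edge. Then
$$\dim\mathcal Y\ge Tb_\Omega(Z)-O\big(QN(\eta T+1)\big).$$

The Fejér sequence $\kappa(t)=\eta\,(\sin(\pi\eta t)/(\pi\eta t))^2$ is nonnegative, sums to one, and has spectrum in $[-\eta,\eta]$. Put $g=\kappa*1_{[-n,n]}$. Then $g\mathbf Y\in\mathrm{BL}(\Omega)$ for every $\mathbf Y\in\mathcal Y$, and $\sum_ug(t+uT)=1$. Also $g(t)\ge1-\tau$ for $|t|\le n-L$, where $\tau=\sum_{|t|>L}\kappa(t)$.

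Suppose that $\mathbf Y\in\mathcal Y$ vanishes at all samples with $|t|\le n$ and on all columns with $n-L<|t|\le n$. Its truncation $\mathbf Y_0$ to $[-n,n]$ vanishes on $\mathcal S$, and $\|g\mathbf Y-\mathbf Y_0\|\le2\tau\|\mathbf Y_0\|$. Stability applied to $g\mathbf Y$ gives
$$\sqrt c\,(1-2\tau)\|\mathbf Y_0\|\le2\tau\|\mathbf Y_0\|.$$
For $L$ large, independently of $n$, this forces $\mathbf Y=0$. Hence
$$\dim\mathcal Y\le\sum_{|t|\le n}\dim Z|_{R_t}+2LN.$$
Divide by $T$, let $n\to\infty$, and then let $\eta\to0$. We obtain $b_\Omega(Z)\le c_\nu(Z)$.

(ii) We use the multicoset construction of [9], [10]. If $\nu$ reads no vertex, the claim is trivial. Otherwise, for large $T$, Theorem 1(iii) and the law of large numbers give a set $\mathcal S_0\subseteq\mathcal V\times\mathbb Z_T$ with the required schedule that determines every $Q$-band support of load at most $1-\epsilon/2$.

There are finitely many such supports. So one constant $c>0$ satisfies $\sum_{\mathcal S_0}|\mathbf Y|^2\ge c\|\mathbf Y\|_F^2$ on all their signal spaces. Let $\mathcal S$ be the periodic extension of $\mathcal S_0$.

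Let $\theta(\Omega,\nu)\le1-\epsilon$, and let $\mathbf X\in\mathrm{BL}(\Omega)$ have temporal Fourier transform $\hat{\mathbf X}$. For $0\le f<1/T$, define the finite signal
$$\mathbf X_f(:,t)=\sum_{l=0}^{T-1}\hat{\mathbf X}(f+l/T)\,\zeta^{lt}.$$
For almost every $f$, its spectrum lies in the $Q$-band support $\Omega_f=\{(k,l):(k,f+l/T)\in\Omega\}$.

The function $f\mapsto\dim(Z\cap V_f)$ is constant between band edges. So, for almost every $f$, we have $b_{\Omega_f}(Z)\le Tb_\Omega(Z)+2QN$ for all $Z$, and $b_{\Omega_f}(Z)=0$ whenever $b_\Omega(Z)=0$. If $b_\Omega(Z)>0$, then $c_\nu(Z)>0$, and (7) gives $c_\nu(Z)\ge q$. Hence
$$\theta(\Omega_f,\nu)\le1-\epsilon+\frac{2QN}{qT}\le1-\frac\epsilon2$$
for large $T$. Parseval's identity gives
$$\sum_{u\in\mathbb Z}|\mathbf X(v,t+uT)|^2=\frac1T\int_0^{1/T}|\mathbf X_f(v,t)|^2\,df .$$
Summing first over $\mathcal S_0$ and then over all $(v,t)$, we obtain $\sum_{\mathcal S}|\mathbf X|^2\ge c\|\mathbf X\|^2$. ∎
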